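# Communication Complexity of Primal Feasible Allocation of Multiple Resources

Claude

*Autonomous unpublished manuscript*

***Abstract*—A supplier allocates $d$ resources to users with strongly concave utilities by steering a common price vector over a one-way channel. It measures total consumption exactly, may remain silent, and must keep consumption within capacity at every iteration. It knows a price at which demand for a resource vanishes, and a small positive lower bound on the capacities. With one resource a single broadcast bit suffices. We prove that for every fixed $d\ge2$, with at least two users, coming within distance $\epsilon$ of the optimal allocation takes $\Theta(1/\epsilon)$ bits and $\Theta(1/\epsilon^2)$ iterations as $\epsilon\to0$. One deterministic scheme attains both bounds. The lower bounds hold even for randomized schemes with messages of unlimited length. If overloads of normalized size $\nu$ are tolerated, the number of bits is of order $\min\{1/\epsilon,1/\sqrt\nu\}$, up to an additive $\mathcal O(\log(1/\epsilon))$. Finally, if every user consumes a multiple of one bundle from a fixed finite list, as in rate control with fixed routes, then $\mathcal O(\log^2(1/\epsilon))$ bits suffice without any overload.**

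## I. INTRODUCTION

Prices are a standard tool for sharing capacity in power and data networks [2], [3]. When they are adjusted online, each trial price causes real consumption, and a price that is too low overloads the system. How much must a supplier communicate to reach the optimal allocation without ever making this mistake?

Magnússon, Enyioha, Li, Fischione, and Tarokh [1] posed this question for a single resource. Without a feasibility requirement, they showed that the best accuracy after $b$ bits is proportional to $2^{-b}$. With it, they obtained accuracy $\mathcal O(1/\sqrt b)$ and ruled out $\mathcal O(1/b^a)$ for every $a>1$. They left more general problem classes open.

Their lower bound for feasible schemes counts iterations. It becomes a bound on bits because their model charges at least one bit per iteration. If silence is allowed, the users can lower the price on their own until the supplier says "stop". So the results of [1] show that feasibility costs time, but do not decide whether it requires many messages.

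Other work addresses communication or feasibility separately. The bit complexity of convex optimization is studied in [4], [5], and quantized dual methods in [6], [7], all without feasibility of the iterates. Turan and Alizadeh [8] give a feasible dual method for networks with fixed routes, with regret $\mathcal O(\sqrt T)$ over $T$ iterations. Safe pricing for other constraint sets appears in [9]. Both methods transmit real-valued prices at every iteration. Event-triggered methods for network optimization are developed in [10]. We know of no earlier lower bound on the communication that feasibility requires when silence is free.

### A. Contributions of This Work

Let $N$ be the number of users, $\mu$ the concavity parameter, $P$ the largest price, and $K=P\sqrt N/(\mu\epsilon)$. The unconstrained complexity found in [1] is $\log_2\lceil K/2\rceil$. The same quantity $K$ governs feasible allocation. For the class in Definition 1, with $d$ and the capacity parameter $\beta\le1/24$ fixed and $K$ large, we prove the following.

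| Problem class | Bits | Iterations |
|---|---|---|
| $d=1$ (Proposition 1) | $1$ | $\mathcal O(\sqrt N K)$ |
| $d\ge2$, $N\ge2$ (Theorem 1) | $\Theta(K)$ | $\Theta(K^2)$ |
| Fixed finite list of bundles (Theorem 2) | $\mathcal O(\log^2K)$ | $\mathcal O(K^2\log K)$ |

With two resources, feasibility therefore raises the communication from $\mathcal O(\log K)$ to $\Theta(K)$. Theorem 1 also gives the trade-off between bits and tolerated overload. Proposition 1 closes the gap between the exponents $1/2$ and $1$ in [1].

The lower bound confines the feasible prices to a corridor with order $K$ hidden turns. To prevent long jumps we use the idea of [1, Example 2], where demand may rise sharply just below the prices tried so far. The upper bound follows a regularization path. Such paths are known to have $\delta$-approximations with $\mathcal O(1/\sqrt\delta)$ pieces [11], [12]. Our task is to find the pieces from feasible measurements only, at a bounded average cost in bits. We do this by carrying a shallow-cut ellipsoid [13] along the path, with quantized cuts in the spirit of [4]. Theorem 2 also uses a proximity property of the kind familiar from separable convex optimization [15].

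### B. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the all-ones vector, and $z_+=\max\{z,0\}$. Vector inequalities are componentwise. A function $U$ is $\mu$-concave if $U+\frac\mu2\|\cdot\|^2$ is concave. A function is $L$-smooth if its gradient is $L$-Lipschitz. A convex $1$-smooth function $\Phi$ on $\mathbb R^d$ satisfies [16, Theorem 2.1.5]

$$\Phi(p)\ge\Phi(q)+\nabla\Phi(q)\cdot(p-q)+\tfrac12\|\nabla\Phi(p)-\nabla\Phi(q)\|^2.\tag{1}$$

From here on, constants in $\mathcal O$ and $\Omega$ are absolute unless stated otherwise.

## II. PROBLEM FORMULATION AND RELATED BACKGROUND

### A. Resource Allocation and Dual Decomposition

User $i$ consumes a vector $x_i\in\mathcal X_i\subseteq\mathbb R^d_+$, and $C\in\mathbb R^d_+$ is the vector of capacities. The problem is

$$\text{maximize }\sum_{i=1}^NU_i(x_i)\quad\text{subject to }\sum_{i=1}^Nx_i\le C,\quad x_i\in\mathcal X_i.\tag{2}$$

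Its solution is denoted by $\mathbf x^\star$. At the price vector $p$, user $i$ consumes

$$x_i(p)=\operatorname*{argmax}_{x\in\mathcal X_i}\;U_i(x)-p\cdot x,$$

and $\mathbf x(p)$ lists these vectors.

**Definition 1.** *Let $L=N/\mu$ and $\beta\in(0,1]$. The class $\mathcal R=\mathcal R_{d,\mu,N,P,\beta}$ consists of the problems (2) such that:*

1. *each $\mathcal X_i$ is nonempty, compact and convex, and each $U_i$ is continuous and $\mu$-concave;*
2. *no user consumes resource $j$ at a price $p\in[0,P]^d$ with $p_j=P$;*
3. *$\beta LP\le C_j\le LP$ for all $j$.*

Condition 2 holds, for example, if $\mathcal X_i=[0,M_i]^d$ and marginal utilities are at most $P$, as in [1]. Each demand $x_i(\cdot)$ is $1/\mu$-Lipschitz, so the total demand for resource $j$ is at most $L(P-p_j)$ on $[0,P]^d$. Hence the upper bound in Condition 3 only excludes capacity that cannot be used.

From Section III on, the proofs use normalized units. We measure prices in units of $P$ and quantities in units of $P/\mu$, so that $P=\mu=1$. Put $\mathcal P=[0,1]^d$ and $c=C/N\in[\beta,1]^d$. The dual function, slack, and error per user are

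$$D(p)=c\cdot p+\frac1N\sum_i\max_{x\in\mathcal X_i}\,\big(U_i(x)-p\cdot x\big),$$

$$s(p)=c-\frac1N\sum_ix_i(p),\qquad e(p)=\frac{\|\mathbf x(p)-\mathbf x^\star\|}{\sqrt N}.$$

The function $D$ is convex and $1$-smooth on $\mathbb R^d$, with $\nabla D=s$. On $\mathcal P$ we have $|s_j|\le1$, and $s_j=c_j>0$ where $p_j=1$.

A minimizer $p^\star$ of $D$ on $\mathcal P$ therefore has all coordinates below $1$. It satisfies $s(p^\star)\ge0$ and $p^\star\cdot s(p^\star)=0$, so $\mathbf x(p^\star)=\mathbf x^\star$. Put $D^\star=D(p^\star)$. Strong concavity of the Lagrangian gives

$$e(p)^2\le2\,(D(p)-D^\star)\qquad\text{for }p\in\mathcal P.\tag{3}$$

### B. Communication Model and Algorithms

We keep the one-way model of [1], in which all users respond to a common price, and add the option of silence.

**Definition 2.** *A scheme with horizon $T$ runs for iterations $t=0,\dots,T$. At iteration $t$:*

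1. *The users compute a price $p(t)\in[0,P]^d$ from $t$, the earlier messages, and the times of those messages. User $i$ consumes $x_i(p(t))$.*
2. *The supplier measures $C-\sum_ix_i(p(t))$. Based on all its measurements so far, it either stays silent or broadcasts a nonempty binary string.*

A scheme may depend on the parameters of the class and on the accuracy and tolerance defined next.

### C. Communication Complexity

For $\nu\ge0$, a price $p$ is *$\nu$-feasible* if $\sum_ix_i(p)\le C+\nu LP\,\mathbf 1$. The case $\nu=0$ is primal feasibility, and $\nu=1$ imposes no restriction.

**Definition 3.** *A run is successful if all its prices are $\nu$-feasible and $\|\mathbf x(p(T))-\mathbf x^\star\|\le\epsilon$. Among schemes that succeed on every problem in $\mathcal R$, let $\mathcal E(\epsilon,\nu)$ be the least worst-case number of broadcast bits, and $\mathcal T(\epsilon,\nu)$ the least horizon.*

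Throughout, we put

$$K=\frac{P\sqrt N}{\mu\epsilon},\qquad\Lambda=\min\{K,\nu^{-1/2}\},$$

with $\Lambda=K$ when $\nu=0$. In normalized units, success means $s(p(t))\ge-\nu\mathbf 1$ for all $t$ and $e(p(T))\le1/K$.

**Proposition 1.** *If $d=1$, then for every $T\ge1$ some primal feasible scheme with horizon $T$ sends at most one bit and has error at most $LP/T$.*

*Proof:* The users start at price $P$ and lower it by $P/T$ per iteration. The supplier says "stop" as soon as the unused capacity is below $LP/T$. Total demand is $L$-Lipschitz, so all prices are feasible. If the price reaches $0$, it is optimal.

Otherwise let $p$ be the final price. Demands are nonincreasing in the price and $p$ is feasible, so $x_i(p)\le x_i^\star$ for all $i$. Hence

$$\|\mathbf x(p)-\mathbf x^\star\|\le\sum_i\big(x_i^\star-x_i(p)\big)\le C-\sum_ix_i(p)<LP/T.\qquad∎$$

The proof applies unchanged to the class in [1], where the supplier sends "continue" or "stop" at each iteration. The primal feasible $b$-complexity of [1] is thus $\mathcal O(1/b)$ for the primal distance. By [1, Corollary 1], this exponent is optimal.

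## III. COMMUNICATION COMPLEXITY WITH MULTIPLE RESOURCES

We state the main result in Section III-A. The lower and upper bounds are proved in Sections III-B and III-C.

### A. Primal Feasible Communication Complexity

**Theorem 1.** *There is an absolute constant $\Lambda_0$ such that the following holds. Let $d\ge2$, $N\ge2$, $\beta\le1/24$, and $\Lambda\ge\Lambda_0$. Then*

$$\Omega(\Lambda)\le\mathcal E(\epsilon,\nu)\le\mathcal O\big(d^5(\Lambda+\log K+1/\beta)\big).$$

*If also $\nu=0$ and $K\ge1/\beta$, then*

$$\Omega(K)\le\mathcal E(\epsilon,0)\le\mathcal O(d^5K),\qquad\Omega(K^2)\le\mathcal T(\epsilon,0)\le\mathcal O(d^4K^2),$$

*and one scheme attains both upper bounds.*

*Proof:* Combine Lemmas 1 and 3 below. ∎

For fixed $d$, the bounds for $\nu=0$ are tight in $\epsilon$, $N$, $P$, and $\mu$. They also settle the other accuracy measure and the other way of counting bits used in [1].

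**Corollary 1.** *Fix $d\ge2$ and $\beta\le1/24$, and let $N\ge2$ and $\nu=0$. At sufficiently high accuracy, with constants depending on $d$:*

*a) Bringing the unnormalized dual objective within $\epsilon_D$ of its minimum takes $\Theta(\sqrt{LP^2/\epsilon_D})$ bits and $\Theta(LP^2/\epsilon_D)$ iterations.*

*b) If the supplier must send at least one bit per iteration, primal accuracy $\epsilon$ takes $\Theta(K^2)$ bits.*

*Proof:* a) Choose $K$ with $\epsilon_D=LP^2/(2K^2)$. The lower bounds follow from (3) and Lemma 1, and the upper bounds from Lemma 3.

b) The bound on the horizon gives the lower bound. For the upper bound, run the scheme of Lemma 3 and send $0$ in place of silence. Announce each message with a $1$, and send it bit by bit, in a fixed-length code, while the price is held. ∎

One could instead charge for the time stamp of every message. This raises the upper bound on $\mathcal E(\epsilon,0)$ by a factor of at most $\mathcal O(\log(dK))$.

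### B. Lower Bounds

**Lemma 1 (Lower Bound).** *Let $d\ge2$, $N\ge2$, $\beta\le1/24$, and $\Lambda\ge\Lambda_0$. Consider a scheme with horizon $T$ that never sends more than $b$ messages. It may use shared randomness and messages of any length, and the supplier may observe each user's consumption. If it succeeds with probability at least $1/2$ on every problem in $\mathcal R$, then $b=\Omega(\Lambda)$ and $T=\Omega(\Lambda^2)$.*

It suffices to use two resources, since further resources can be given capacity $c_j=1$ and no demand. Put $\eta=200/\Lambda$, so that

$$1/K\le\eta/200,\qquad3\nu\le\eta^2.\tag{4}$$

We take $\Lambda_0$ large, so that $\eta$ is smaller than every absolute constant needed below. A price is described by its level $u=(p_1+p_2)/2$ and its imbalance $v=(p_1-p_2)/2$.

**Example 1.** Start from the surplus of a user who can split a job between the two resources:

$$\Phi_0(p)=\max\big\{(\tfrac78\mathbf 1-p)\cdot z-\|z\|^2:\ z\ge0,\ z_1+z_2\le\tfrac18\big\}.$$

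Fix a $C^\infty$ function $\chi$ with compact support in $(-1,1)^2$ such that $\chi(X,Y)=Y$ on $[-\frac12,\frac12]^2$. Let $R=16\max\{\sup\|\nabla\chi\|,\sup\|\nabla^2\chi\|\}$.

Put $I=[\frac18,\frac38]$. The *gates* are the levels $\xi_k=\frac38-2R\eta k$, $k=0,1,\dots$, that lie in $I$. Given signs $\omega_k\in\{-1,1\}$, set

$$B=4R\eta^4\sum_k\omega_k\,\chi\Big(\frac{u-\xi_k}{R\eta},\frac v{R\eta^2}\Big).$$

Given also a *threshold* $\xi\in I\cup\{0\}$, set

$$\Phi_\pm(p)=\Phi_0\big((1\pm\eta)p_1,(1\mp\eta)p_2\big)+\tfrac{\eta^2}2\|\mathbf 1-p\|^2+B+\tfrac14(\xi-u)_+^2.\tag{5}$$

Problem $(\omega,\xi)$ has $n=\lfloor N/2\rfloor$ users with demand $-\nabla\Phi_+$ on $\mathcal P$, and $n$ users with demand $-\nabla\Phi_-$. A remaining user has $\mathcal X_i=\{0\}$. The capacities are $c_1=c_2=\frac nN(\frac18+3\eta^2)$.

**Lemma 2.** *The demands in Example 1 are those of a problem in $\mathcal R$. Moreover:*

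*a) Every $\nu$-feasible price has $u>\xi-8\eta^2$.*

*b) Every $\nu$-feasible price with $|u-\xi_k|\le8\eta^2$ has $\omega_kv<0$.*

*c) There is a function $\ell$ on $\mathcal P$, independent of $(\omega,\xi)$, such that $\xi\in I$ and $e(p)\le1/K$ imply $|\ell(p)-\xi|\le1/100$.*

*Proof:* See Appendix B. ∎

By c), a scheme must locate the threshold. By a), it must descend in small steps while doing so. By b), at each gate the users must know which resource should be the cheaper one, and the supplier learns this only shortly beforehand.

*Proof of Lemma 1:* Draw the signs $\omega_k$ independently and uniformly. The *reference run* is the run on problem $(\omega,0)$. All runs use the same random seed.

Let $t(\xi)$ be the first iteration of the reference run with $u<\xi$, or $\infty$ if there is none. Say that $\xi\in I$ is *probed* if all of the following hold:

- $t(\xi)<\infty$;
- the price at iteration $t(\xi)$ has $u>\xi-8\eta^2$;
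- the reference run is $\nu$-feasible up to and including iteration $t(\xi)$.

**Step 1: Many levels are probed.** Problems $(\omega,\xi)$ and $(\omega,0)$ have the same demands where $u\ge\xi$. Their runs therefore have the same prices up to and including iteration $t(\xi)$.

Suppose that the run on $(\omega,\xi)$ succeeds. If $t(\xi)<\infty$, then $\xi$ is probed, by Lemma 2a) and because the last term of (5) only adds demand. If $t(\xi)=\infty$, the two runs coincide. Then $\xi$ is within $1/100$ of $\ell(p(T))$, where $p(T)$ is the last price of the reference run.

For $0<\gamma\le1/200$, consider the grid $I\cap\{\frac38-\gamma k:k=0,1,\dots\}$. It has at least $1/(4\gamma)$ points. At most $1/(50\gamma)+1$ of them are within $1/100$ of $\ell(p(T))$. Summing the success probabilities over the grid gives

$$\mathbb E[\text{number of probed grid points}]\ge\frac1{8\gamma}-\frac1{50\gamma}-1\ge\frac1{10\gamma}.\tag{6}$$

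**Step 2: Iterations.** Take $\gamma=8\eta^2$. The intervals $(\xi-8\eta^2,\xi)$ of different grid points are disjoint, so different probed points have different times $t(\xi)$. By (6), $T+1\ge1/(80\eta^2)$.

**Step 3: Messages.** Take $\gamma=2R\eta$, so that the grid points are the gates. This step concerns only the reference run. Put $t_k'=t(\xi_k+R\eta)$ and $t_k=t(\xi_k)$. Then $t'_k\le t_k\le t'_{k+1}$.

Call gate $k$ *loud* if a message is sent at an iteration in $[t_k',t_k)$. These intervals are disjoint, so at most $b$ gates are loud.

If $t_k'<\infty$, define the *silent continuation* at gate $k$ as the prices that would follow if no message were sent from iteration $t'_k$ on. Call gate $k$ an *attempt* if:

- $t_k'<\infty$, and the run is $\nu$-feasible before iteration $t_k'$;
- the silent continuation reaches $u<\xi_k$ by time $T$, and its first such price has $u>\xi_k-8\eta^2$.

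An attempt is *right* if $\omega_kv<0$ at that price, and *wrong* otherwise.

Demands do not depend on $\omega_k$ where $u\ge\xi_k+R\eta$. So flipping $\omega_k$ changes neither $t_k'$, nor the run before $t_k'$, nor the silent continuation. It turns a right attempt into a wrong one. The expected number of right attempts is therefore at most the expected number of wrong ones.

At a gate that is not loud, the run follows the silent continuation through iteration $t_k$. Lemma 2b) then has two consequences.

First, a probed gate that is not loud is a right attempt.

Second, a wrong attempt that is not loud violates $\nu$-feasibility at iteration $t_k$. The level there exceeds $\xi_k-8\eta^2>\xi_k-R\eta$, so $t_k<t'_{k+1}$ and no later gate is an attempt. Hence there are at most $b+1$ wrong attempts.

The expected number of probed gates is thus at most $b+(b+1)$. By (6), $2b+1\ge1/(20R\eta)$. ∎

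### C. Upper Bounds

**Lemma 3 (Upper Bound).** *Let $d\ge1$, $K\ge2$, $\nu\ge0$, and $W=\Lambda+\log K+1/\beta$. There is a deterministic scheme with $\mathcal O(d^5W)$ bits and horizon $\mathcal O(d^4KW)$ whose prices are $\nu$-feasible for every problem in $\mathcal R$. In normalized units, its last price satisfies $D(p(T))-D^\star\le1/(2K^2)$, and hence $e(p(T))\le1/K$.*

The set of feasible prices need not be convex. We work instead in convex subsets of it, namely sublevel sets of a regularized dual function. For $\lambda\in(0,1]$ define

$$h(p)=\tfrac12\|2\cdot\mathbf 1-p\|^2,\qquad f_\lambda=D+\lambda h,\qquad F_\lambda=f_\lambda-f_\lambda(p_\lambda),$$

where $p_\lambda$ minimizes $f_\lambda$ on $\mathcal P$. For $\lambda=1$ the minimizer is $\mathbf 1$, because $\nabla f_1(\mathbf 1)=c-\mathbf 1\le0$.

The following parameters are functions of $\lambda$:

$$\sigma=\min\{\nu+\min\{\beta,\lambda\},\sqrt\lambda\},\quad\Delta=\frac{\sigma^2}{32},\quad\delta=\frac\Delta{32d},\quad\theta=\frac\sigma{100\,d\sqrt\lambda}.$$

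Define the *margin* $m(p)=\nu+\min_js_j(p)$ and the *target set* $\mathcal S_\lambda=\{p\in\mathcal P:F_\lambda(p)\le\delta\}$. For $p\in\mathcal P$, Lemma 5a) and b) in Appendix A give

$$F_\lambda(p)\le\Delta\quad\Longrightarrow\quad m(p)\ge\frac{3\sigma}4\ \text{ and }\ \|p-p_\lambda\|\le\frac\sigma{4\sqrt\lambda}.\tag{7}$$

The supplier and users all maintain $\lambda$, an *anchor* price $o$, and an ellipsoid $E=\{w+Hx:\|x\|\le1\}$. A vector $g\ne0$ is a *valid cut* if

$$g\cdot(p-w)\le\frac{\|H^\top g\|}{8d}\qquad\text{for all }p\in\mathcal S_\lambda.\tag{8}$$

To apply a cut, round $H^\top g/\|H^\top g\|$ to a unit vector $\hat g$ with error at most $1/(8d)$. Rounding the coordinates and normalizing describes $\hat g$ with $\mathcal O(d\log(2d))$ bits.

Every point $w+Hx$ of $\mathcal S_\lambda\cap E$ then has $\hat g\cdot x\le1/(4d)$. So Lemma 6 replaces $E$ by an ellipsoid that contains $\mathcal S_\lambda\cap E$, with at most $e^{-1/(11d)}$ times the volume.

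> **The scheme.** Start with $\lambda=1$, $o=\mathbf 1$, and $E$ the smallest ball containing $\mathcal P$.
>
> **(A)** While $w\notin\mathcal P$, everyone cuts with the outward normal of the first violated face of $\mathcal P$. This takes no iteration and no message.
>
> **(B)** The users *walk*. The price starts at $o$ and moves straight toward $w$ by $\sigma/4$ per iteration, with a shorter last step if needed. The supplier is silent until the first price $z$ at which
>
> - (S1) $m(z)<\sigma/2$, or
> - (S2) $\|z-o\|>\sigma/(2\sqrt\lambda)$, or
> - (S3) $z=w$.
>
> **(C)** The supplier computes $g=\nabla f_\lambda(z)$ from its measurement. If only (S3) holds and $\|H^\top g\|\le\Delta/4$, it broadcasts "accept". Otherwise it broadcasts the rounded cut, everyone applies it, and the scheme returns to (A).
>
> **(D)** After "accept", set $o=w$. If $\lambda\le1/(4dK^2)$, hold the price $o$ until the horizon. Otherwise replace $\lambda$ by $(1-\theta)\lambda$ and $H$ by $5H$, and return to (A).

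A *stage* is the part of a run with one value of $\lambda$.

*Proof of Lemma 3:* We show that the scheme maintains

$$F_\lambda(o)\le\Delta\qquad\text{and}\qquad\mathcal S_\lambda\subseteq E.\tag{9}$$

Both statements hold at the start.

**Step 1: Feasibility.** By (7), $m(o)\ge3\sigma/4$. Every step of a walk leaves a price with margin at least $\sigma/2$ and changes the margin by at most $\sigma/4$. So all prices are $\nu$-feasible.

**Step 2: The cuts are valid.** This is clear in (A).

Suppose that (S1) or (S2) holds. By (7), $F_\lambda(z)>\Delta\ge F_\lambda(o)$. Convexity gives $g\cdot(z-o)>0$. Since $z$ lies between $o$ and $w$, we get $g\cdot(w-z)\ge0$. For $p\in\mathcal S_\lambda$ we also have

$$g\cdot(p-z)\le F_\lambda(p)-F_\lambda(z)<0.$$

Hence $g\cdot(p-w)<0$.

Suppose that only (S3) holds and $\|H^\top g\|>\Delta/4$. For $p\in\mathcal S_\lambda$,

$$g\cdot(p-w)\le F_\lambda(p)-F_\lambda(w)\le\delta<\frac{\|H^\top g\|}{8d}.$$

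So (8) holds in both cases, and cuts preserve (9).

**Step 3: Changing the stage.** At acceptance, $p_\lambda\in E$ gives

$$F_\lambda(w)\le g\cdot(w-p_\lambda)\le\|H^\top g\|\le\Delta/4.\tag{10}$$

Use primes for the parameters of the next stage. As a function of $\lambda$, $\sigma$ is nonnegative, nondecreasing, and concave. Since $\theta\le1/100$, we have $0.99\,\sigma\le\sigma'\le\sigma$. Also $4d\theta^2\lambda\le\delta/2$. Lemma 5c) therefore gives

$$F_{\lambda'}(w)\le\Delta/2+\delta/2\le\Delta'.$$

Next let $p\in\mathcal S_{\lambda'}$. Lemma 5c), with the two parameters exchanged, gives $F_\lambda(p)\le2\delta'+\delta\le3\delta$. By convexity, $q=p_\lambda+(p-p_\lambda)/3$ lies in $\mathcal S_\lambda$.

Now $p-w=3(q-w)-2(p_\lambda-w)$, and both $q$ and $p_\lambda$ lie in $E$. So $p$ lies in the fivefold dilation of $E$ about $w$. This proves (9) for the next stage.

**Step 4: Counting stages.** For $\bar\lambda\in(0,1]$, the number of stages with $\lambda\in(\bar\lambda/2,\bar\lambda]$ is $\mathcal O(d\sqrt{\bar\lambda}/\sigma(\bar\lambda))$. Moreover,

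$$\frac{\sqrt{\bar\lambda}}{\sigma(\bar\lambda)}\le1+\frac{\sqrt{\bar\lambda}}\beta+\frac{\sqrt{\bar\lambda}}{\nu+\bar\lambda}.$$

Sum over $\bar\lambda=1,\frac12,\frac14,\dots$ down to $1/(8dK^2)$. The three terms contribute $\mathcal O(\log(dK))$, $\mathcal O(1/\beta)$, and $\mathcal O(\min\{\sqrt d\,K,\nu^{-1/2}\})$. The number of stages is therefore $S=\mathcal O(d^{3/2}W)$.

**Step 5: Counting bits and iterations.** On $\mathcal P$ we have $\|\nabla f_\lambda\|\le3\sqrt d$, so $\mathcal S_\lambda$ contains a cube of side $\delta/(3d)$. The initial ball has volume at most $d^{d/2}$. After $J$ cuts in total, (9) implies

$$e^{-J/(11d)}\,5^{dS}\,d^{d/2}\ge\big(\delta/(3d)\big)^d.$$

Since $\log(1/\delta)=\mathcal O(\log(dK/\beta))$ throughout, $J=\mathcal O(d^{7/2}W)$. In particular, the scheme terminates.

There are at most $J+S$ walks. Each ends with one message of $\mathcal O(d\log(2d))$ bits. By (S2), each lasts at most $2/\sqrt\lambda+2=\mathcal O(\sqrt d\,K)$ iterations. This gives the stated totals.

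**Step 6: Accuracy.** On $\mathcal P$ we have $d/2\le h\le2d$. By (10) and $\Delta\le\lambda$, the final anchor satisfies

$$D(o)-D^\star\le F_\lambda(o)+\tfrac32d\lambda\le2d\lambda\le\frac1{2K^2}.$$

Inequality (3) completes the proof. ∎

Keeping the ellipsoid from one stage to the next matters here. Restarting it at each stage would add a factor $\log K$, and the bound would no longer match Lemma 1.

## IV. NETWORKS WITH FIXED ROUTES

The users in Example 1 can substitute one resource for another. In rate control [2], [3] they cannot: each user sends one flow over a fixed set of links.

Let $\mathcal A\subset\mathbb R^d_+\setminus\{0\}$ be a known finite list of bundles. Let $\mathcal R^{\mathcal A}$ consist of the problems in $\mathcal R$ with

$$\mathcal X_i=\{ra_i:0\le r\le M_i\}\quad\text{for some }a_i\in\mathcal A\text{ and }M_i\ge0.$$

Rate control on $d$ links is the case $\mathcal A=\{0,1\}^d\setminus\{0\}$. The supplier need not know which user has which bundle, and it still measures only the total slack.

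**Theorem 2.** *Let $K\ge2$ and $\nu=0$. There is a deterministic scheme that succeeds on every problem in $\mathcal R^{\mathcal A}$ with $\mathcal O(\log^2K)$ bits and horizon $\mathcal O(K^2\log K)$. The constants depend only on $\mathcal A$ (including $d$) and $\beta$.*

For these problems, $x_i(p)$ is $a_i$ times a nonincreasing function of $a_i\cdot p$. Hence

$$s(p)=c+\sum_{a\in\mathcal A}\psi_a(a\cdot p)\,a$$

with nondecreasing functions $\psi_a$. Put $y_a(p,q)=\psi_a(a\cdot p)-\psi_a(a\cdot q)$. An *$\mathcal A$-cone* is a convex cone generated by a subset of $\mathcal A\cup(-\mathcal A)$, including the cone $\{0\}$.

**Lemma 4.** *There are $\kappa>0$ and $\rho\in(0,1)$, depending only on $\mathcal A$, such that:*

*a) If $p,q,\zeta\in\mathbb R^d$ and $\zeta_j(p_j-q_j)\ge0$ for all $j$, then*

$$\sum_a|y_a(p,q)|\le\kappa\,\|s(p)-s(q)+\zeta\|.$$

*b) For every unit vector, the $\mathcal A$-cones within distance $\rho$ of it have a common nonzero element.*

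*Proof:* a) The signs of the numbers $a\cdot x$ and $x_j$ form finitely many patterns as $x$ ranges over $\mathbb R^d$. For each pattern fix a representative $\tilde x$, scaled so that every nonzero $|a\cdot\tilde x|$ is at least $1$. Let $\kappa$ bound their norms. If $\tilde x$ represents the pattern of $p-q$, then monotonicity of $\psi_a$ gives

$$\big(s(p)-s(q)+\zeta\big)\cdot\tilde x=\sum_ay_a(p,q)\,(a\cdot\tilde x)+\zeta\cdot\tilde x\ge\sum_a|y_a(p,q)|.$$

b) There are finitely many $\mathcal A$-cones, and all are closed. Consider a family of them with intersection $\{0\}$. The largest distance to a member of the family is continuous and positive on the unit sphere, so it has a positive minimum. Take $\rho$ smaller than all these minima. ∎

Part a) allows the stages to be long. Part b) lets the supplier find a valid cut without knowing which users caused a change in consumption.

*Proof of Theorem 2:* Here $\sigma=\min\{\beta,\lambda\}$. Put

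$$A=\sum_{a\in\mathcal A}\|a\|,\qquad\alpha=\min\Big\{\frac12,\frac\rho{24\sqrt d\,\kappa A}\Big\},\qquad\tau=6\sqrt d\,\kappa\alpha\sigma,$$

so that $A\tau\le\rho\sigma/4$. Change the scheme of Section III-C as follows:

- Use $\Delta=\alpha^2\sigma^2/2$, still with $\delta=\Delta/(32d)$, and omit (S2).
- If (S1) holds, normalize $s(z)-s(o)$ and cut with a common nonzero element $g$ given by Lemma 4b).
- In (D), replace $\lambda$ by $\lambda-\alpha\sigma$ and reset $E$ to the initial ball.

**Step 1: Proximity.** We claim that in every stage

$$\sum_a|y_a(p,o)|\le\tau\qquad\text{for all }p\in\mathcal S_\lambda.\tag{11}$$

Lemmas 5b) and 4a) give $\sum_a|y_a(p,p_\lambda)|\le\kappa\alpha\sigma$. This settles the first stage, where $o=p_\lambda$.

In a later stage, let $\bar\lambda$ and $\bar\sigma\le2\sigma$ be the previous parameters. The anchor satisfies (10) for $\bar\lambda$, so the same two lemmas give $\sum_a|y_a(p_{\bar\lambda},o)|\le\kappa\alpha\sigma$.

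Subtracting the optimality conditions of the two minimizers gives

$$s(p_{\bar\lambda})-s(p_\lambda)+\zeta=(\bar\lambda-\lambda)(2\cdot\mathbf 1-p_\lambda),\qquad\zeta=\bar\lambda(p_{\bar\lambda}-p_\lambda)+\bar\pi-\pi.$$

Here $\bar\pi$ and $\pi$ belong to the normal cones of $\mathcal P$ at $p_{\bar\lambda}$ and $p_\lambda$. Since $\mathcal P$ is a box, $\zeta$ meets the sign condition of Lemma 4a). The right side of the first equation has norm at most $4\sqrt d\,\alpha\sigma$. Hence $\sum_a|y_a(p_\lambda,p_{\bar\lambda})|\le4\sqrt d\,\kappa\alpha\sigma$. Adding the three bounds proves (11).

**Step 2: Feasibility.** By (11), $\|s(o)-s(p_\lambda)\|\le A\tau\le\sigma/4$. Lemma 5a) gives $m(o)\ge3\sigma/4$, and the walks are feasible as before.

**Step 3: The cuts are valid.** Only the case (S1) is new. In that case $\|s(z)-s(o)\|>\sigma/4$. Let $\mathcal C$ be the cone generated by the vectors

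$$\tilde a=\operatorname{sign}\big(y_a(z,o)\big)\,a\qquad\text{with }|y_a(z,o)|>\tau.$$

The other terms of $s(z)-s(o)=\sum_ay_a(z,o)\,a$ have total norm at most $A\tau\le\rho\sigma/4$. So the normalized vector $s(z)-s(o)$ is within $\rho$ of $\mathcal C$, and $g\in\mathcal C$.

Take a generator $\tilde a$ and a point $p\in\mathcal S_\lambda$. By (11), $y_a(z,p)=y_a(z,o)-y_a(p,o)$ has the same strict sign as $y_a(z,o)$. Monotonicity of $\psi_a$ gives

$$\tilde a\cdot(z-p)>0\qquad\text{and}\qquad\tilde a\cdot(z-o)>0.$$

The second inequality implies $\tilde a\cdot(w-z)\ge0$. Thus $\tilde a\cdot(p-w)<0$ for every generator, and $g$ satisfies (8). By induction, $\mathcal S_\lambda\subseteq E$ holds throughout and (10) holds at every acceptance.

**Step 4: Counting.** Constants may now depend on $\mathcal A$ and $\beta$. Each stage multiplies $\lambda$ by a factor between $1/2$ and $1-\alpha\beta$, so there are $\mathcal O(\log K)$ stages. The volume argument allows $\mathcal O(\log K)$ cuts per stage, each of $\mathcal O(1)$ bits.

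A walk lasts $\mathcal O(1/\sigma)$ iterations, and the sum of $1/\sigma$ over the stages is $\mathcal O(K^2)$. The accuracy follows as in Step 6 of the proof of Lemma 3. ∎

## V. CONCLUSIONS

For one resource, primal feasibility costs time but only one bit. For any fixed number $d\ge2$ of resources, under the assumptions of Theorem 1, it costs $\Theta(K)$ bits and $\Theta(K^2)$ iterations. Neither randomization nor long messages reduce the order of the number of broadcasts. For networks with fixed routes, polylogarithmically many bits suffice.

Two questions about the number of resources remain open. The polynomial dependence on $d$ in Theorem 1 has no matching lower bound. The constant in Theorem 2 comes from a compactness argument, and we do not know whether it can be made polynomial in $d$ for rate control. All our schemes also assume exact measurements.

## APPENDIX A
## AUXILIARY LEMMAS

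**Lemma 5.** *For $\lambda,\lambda'\in(0,1]$ and $p\in\mathcal P$:*

*a) $s(p_\lambda)\ge\min\{\beta,\lambda\}\,\mathbf 1$.*

*b) $F_\lambda(p)\ge\frac12\|s(p)-s(p_\lambda)\|^2+\frac\lambda2\|p-p_\lambda\|^2$.*

*c) $F_{\lambda'}(p)\le2F_\lambda(p)+4d(\lambda-\lambda')^2/\lambda$.*

*Proof:* a) If coordinate $j$ of $p_\lambda$ equals $1$, then $s_j(p_\lambda)=c_j\ge\beta$. Otherwise $\partial_jf_\lambda(p_\lambda)\ge0$, which gives $s_j(p_\lambda)\ge\lambda$.

b) Apply (1) to $D$, expand the quadratic $h$, and use $\nabla f_\lambda(p_\lambda)\cdot(p-p_\lambda)\ge0$.

c) The function $h$ is $2\sqrt d$-Lipschitz on $\mathcal P$. So for $q\in\mathcal P$, part b) gives

$$|\lambda-\lambda'|\,|h(q)-h(p_\lambda)|\le\frac\lambda2\|q-p_\lambda\|^2+\frac{2d(\lambda-\lambda')^2}\lambda\le F_\lambda(q)+\frac{2d(\lambda-\lambda')^2}\lambda.$$

Use this with $q=p$ and $q=p_{\lambda'}$ in the identity

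$$F_{\lambda'}(p)=F_\lambda(p)-F_\lambda(p_{\lambda'})+(\lambda'-\lambda)\big(h(p)-h(p_{\lambda'})\big).\qquad∎$$

The next lemma is a standard shallow-cut estimate [13].

**Lemma 6.** *For a unit vector $\hat g\in\mathbb R^d$, the set $\{x:\|x\|\le1,\ \hat g\cdot x\le1/(4d)\}$ lies in an explicit ellipsoid with at most $e^{-1/(11d)}$ times the volume of the unit ball.*

*Proof:* Put $t=\hat g\cdot x$. On this set,

$$\|x\|^2+\frac1{2d}(t+1)\Big(t-\frac1{4d}\Big)\le1.$$

Completing the square shows that this inequality defines an ellipsoid. Its squared volume ratio is at most

$$\frac{\big(1+3/(16d^2)\big)^d}{1+1/(2d)}\le\exp\Big(\frac3{16d}-\frac3{8d}\Big)\le e^{-2/(11d)}.\qquad∎$$

The last lemma is a form of smooth convex interpolation [14].

**Lemma 7.** *Let $\Phi$ be convex and $1$-smooth on $\mathbb R^2$. Suppose that on $\mathcal P=[0,1]^2$ we have $\nabla\Phi\le0$, and $\partial_j\Phi=0$ where $p_j=1$. Then some continuous $1$-concave utility on $[0,1]^2$ has demand $-\nabla\Phi(q)$ and surplus $\Phi(q)$ at every $q\in\mathcal P$.*

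*Proof:* The assumptions give $-\nabla\Phi(q)\in[0,1]^2$. Define

$$U(x)=\min_{p\in\mathcal P}\Big\{\Phi(p)+p\cdot x-\tfrac12\|x+\nabla\Phi(p)\|^2\Big\}.$$

This function is continuous, and $U+\frac12\|\cdot\|^2$ is a minimum of affine functions. Taking $p=q$ shows that $U(x)-q\cdot x\le\Phi(q)$ for all $x$. By (1), equality holds at $x=-\nabla\Phi(q)$. ∎

## APPENDIX B
## PROOF OF LEMMA 2

In the coordinates $(u,v)$ we have $\partial_u=\partial_1+\partial_2$, $\partial_v=\partial_1-\partial_2$, and $\|dp\|^2=2(du^2+dv^2)$. Let $[\,\cdot\,]$ denote projection onto $[-\frac18,\frac18]$.

**Step 1: The function $\Phi_0$.** It is convex and $\frac12$-smooth, and $-\nabla\Phi_0$ is the maximizer $z$ in its definition. If $p_j\ge\frac78$, then $z_j=0$.

If $\min\{p_1,p_2\}\le\frac58$, then $z_1+z_2=\frac18$, since otherwise it would pay to increase the cheaper coordinate. Maximizing along that edge gives $z_2-z_1=[v]$. In this region, therefore, $\partial_u\Phi_0=-\frac18$ and $\partial_v\Phi_0=[v]$.

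Let $\Psi_\pm$ be the first term of (5). The argument of $\Phi_0$ there has level $u\pm\eta v$ and imbalance $v\pm\eta u$. For $p\in\mathcal P$ with $u\le\frac12$, we obtain

$$\partial_u\Psi_\pm=-\tfrac18\pm\eta[v\pm\eta u],\qquad\partial_v\Psi_\pm=\mp\tfrac\eta8+[v\pm\eta u].\tag{12}$$

**Step 2: The problem belongs to $\mathcal R$.** The terms of $B$ have disjoint supports. They lie in the interior of $\mathcal P$, in the region where $u<\frac12$ and $|v\pm\eta u|<\frac18$. By the choice of $R$, we have $|\partial_uB|\le R\eta^3/4$ and $|\partial_vB|\le R\eta^2/4$. The Hessian form of $B$ is at most $\frac14(\eta^2du^2+dv^2)$ in absolute value.

Near these supports, the first two terms of (5) have Hessian form

$$(dv\pm\eta\,du)^2+2\eta^2(du^2+dv^2)\ge\tfrac12(\eta^2du^2+dv^2).$$

So $\Phi_\pm$ is locally convex there. Elsewhere it is locally a sum of convex functions. Hence it is convex on $\mathbb R^2$. The smoothness constants of its four terms add up to at most $\frac12(1+\eta)^2+\eta^2+\frac18+\frac14\le1$.

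On $\mathcal P$, all terms except $B$ have nonpositive gradient. On the support of $B$, each partial derivative $\partial_j\Psi_\pm$ equals $-\frac1{16}+\mathcal O(\eta)$. Thus $\nabla\Phi_\pm\le0$ on $\mathcal P$.

If $p\in\mathcal P$ and $p_j=1$, then $(1-\eta)p_j\ge\frac78$ and $u\ge\frac12$. All four terms then have zero derivative in $p_j$. So Lemma 7 supplies the utilities. Finally, $\frac13\le n/N\le\frac12$ gives $c_j\in[\frac1{24},1]$.

**Step 3: Parts a) and b).** On $\mathcal P$ we have $D=\frac{2n}NG$, where

$$G=(\tfrac18+3\eta^2)u+\tfrac12(\Phi_++\Phi_-).$$

For $u\le\frac12$, (12) gives

$$\partial_uG=\eta^2(1+2u)+\tfrac\eta2\big([v+\eta u]-[v-\eta u]\big)+\partial_uB-\tfrac12(\xi-u)_+,$$

$$\partial_vG=\tfrac12\big([v+\eta u]+[v-\eta u]\big)+2\eta^2v+\partial_vB.\tag{13}$$

The first two terms of $\partial_uG$ sum to a number in $[\eta^2,\frac52\eta^2]$. Hence, for small $\eta$,

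$$0<\partial_uG+\tfrac12(\xi-u)_+<3\eta^2.\tag{14}$$

The numbers $\partial_uD\pm\partial_vD$ are $2s_1$ and $2s_2$. So a $\nu$-feasible price has $|\partial_vG|\le\partial_uG+3\nu$. If also $u\le\frac12$, then (4) and (14) give

$$|\partial_vG|<4\eta^2-\tfrac12(\xi-u)_+.\tag{15}$$

The right side must be positive, which proves a). For $u>\frac12$, part a) is trivial.

If $|u-\xi_k|\le8\eta^2$, then (13) gives $\partial_vG(u,0)=4\eta^2\omega_k$. By convexity, $\partial_vG$ is nondecreasing in $v$. So $\omega_kv\ge0$ would imply $|\partial_vG|\ge4\eta^2$, contradicting (15). This proves b).

**Step 4: Part c).** Let $\xi\in I$, and minimize $G$ over the rectangle $\xi-8\eta^2\le u\le\xi$, $|v|\le R\eta^2$. By (14), $\partial_uG$ is negative on the left side and positive on the right side. On the top and bottom, $\partial_vG=(1+2\eta^2)v$.

The minimizer $p^\star$ is therefore interior. It has $s(p^\star)=0$, so $\mathbf x(p^\star)=\mathbf x^\star$.

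Define

$$\ell(p)=\frac18+\frac{\partial_v\Phi_+(p)-\partial_v\Phi_-(p)}{2\eta}.$$

The terms that depend on $(\omega,\xi)$ cancel. By (12), $\ell(p^\star)$ is the level of $p^\star$, which is within $8\eta^2$ of $\xi$.

The numerator in $\ell$ is a signed sum of the four consumption coordinates of one user of each type. There are $n\ge N/3$ such pairs of users. So this four-dimensional vector is within $\sqrt3\,e(p)$ of its optimal value, and the numerator is within $2\sqrt3\,e(p)$ of its value at $p^\star$. If $e(p)\le1/K$, then (4) gives

$$|\ell(p)-\xi|\le\frac{\sqrt3\,e(p)}\eta+8\eta^2\le\frac{\sqrt3}{200}+8\eta^2\le\frac1{100}.\qquad∎$$

## REFERENCES

[1] S. Magnússon, C. Enyioha, N. Li, C. Fischione, and V. Tarokh, "Communication complexity of distributed resource allocation optimization."

[2] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, no. 3, pp. 237–252, 1998.

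[3] S. Low and D. Lapsley, "Optimization flow control. I. Basic algorithm and convergence," *IEEE/ACM Transactions on Networking*, vol. 7, no. 6, pp. 861–874, 1999.

[4] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, no. 3, pp. 231–243, 1987.

[5] A. Basu, P. Kerger, and M. Molinaro, "Tight lower bounds for binary first-order oracles for convex optimization," arXiv:2511.02082, 2025.

[6] S. Magnússon, C. Enyioha, N. Li, C. Fischione, and V. Tarokh, "Convergence of limited communications gradient methods," arXiv:1603.00316, 2016.

[7] E. Nekouei, T. Alpcan, G. Nair, and R. Evans, "Convergence analysis of quantized primal-dual algorithm in network utility maximization problems," arXiv:1604.00723, 2016.

[8] B. Turan and M. Alizadeh, "Safe dual gradient method for network utility maximization problems," arXiv:2208.04446, 2022.

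[9] B. Turan, S. Hutchinson, and M. Alizadeh, "A safe first-order method for pricing-based resource allocation in safety-critical networks," arXiv:2310.03808, 2023.

[10] P. Wan, "Event-triggered distributed algorithms for network optimization," Ph.D. dissertation, University of Notre Dame, 2009.

[11] J. Giesen, J. K. Mueller, S. Laue, and S. Swiercy, "Approximating concavely parameterized optimization problems," in *Advances in Neural Information Processing Systems*, 2012, pp. 2105–2113.

[12] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," arXiv:1205.0079, 2012.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.

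[15] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM*, vol. 37, no. 4, pp. 843–862, 1990.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Springer, 2004.
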